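# Sharp complexity of monotone Sinkhorn iterations for multi-marginal optimal transport with $L^1$ cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each Sinkhorn update for multi-marginal optimal transport (MMOT) requires a tensor-vector product. For the pairwise $L^1$ cost on a grid of $N$ points, Chen, Chen, Luo, Jin and Wu compute it with $O(N)$ additions and multiplications of nonnegative numbers when the dimension is $d=1$ or the number of marginals is $l=3$. We determine how far such *monotone* algorithms can go. Fix $l\ge3$ and $d$, take $N=n^d$ grid points in the unit cube, and ignore logarithmic factors. If the regularization $\varepsilon$ is at most the grid spacing, the optimal cost is $n^{\theta(l,d)}$, where $\theta$ is given by a minimax formula. This cost is linear in $N$ only if $d=1$ or $l=3$. It is $N^{3/2}$ for four marginals in the plane, $N^{\Theta(l)}$ for every $d\ge2$, and never more than $N^{(l+3)/4}$. The last exponent is attained up to $1/(4l-4)$ when $l$ is even and $l-1$ divides $d$. If a factor-two error is allowed, the optimal cost is $N+\min(n,1/\varepsilon)^{\theta}$ for every $\varepsilon$. For fixed $\varepsilon$, relative error $\delta$ can be reached at cost $N+1/\delta$. The lower bounds are unconditional. They cover monotone circuits and circuits with bounded cancellation, but not arbitrary circuits.

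## 1. Introduction

Multi-marginal optimal transport [14] seeks the cheapest joint distribution with $l$ prescribed marginals. Its entropic regularization is usually solved by the Sinkhorn algorithm [7]. With supports of size $N$, each update contracts a kernel of $N^l$ entries against $l-1$ vectors.

For an unstructured cost, roughly $N^l$ queries are needed to construct a near-optimal plan [4], and even general pairwise costs lead to NP-hard problems as $l$ grows [2]. Faster methods exploit a sparse interaction graph or a low-rank approximation [3, 6, 21]. For the $L^1$ cost, in which all pairs interact, Chen, Chen, Luo, Jin and Wu [11] extended the fast Sinkhorn algorithm of [18] by separating the summation according to the order of the subscripts. They obtain $O(N)$ operations for three marginals in any fixed dimension, and for any fixed $l$ on a line, where the summation has $l!$ components. They also suggest that the two extensions combine [11, Section 4.2].

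In this work, we find the optimal complexity of the product among monotone algorithms, a class that contains their recursions for it. We define an exponent $\theta(l,d)$, give an exact algorithm with cost $\tilde O(n^\theta)$ on a grid of side $n$, and prove the lower bound $\Omega(n^\theta)$ when $\varepsilon\le1/n$. It follows that the two extensions cannot be combined into an exact monotone recursion of linear cost for any $l\ge4$ and $d\ge2$. On the other hand, $\tilde O(N^{(l+3)/4})$ operations always suffice. For factor-two approximations we obtain matching bounds at every $\varepsilon$, and so locate the regularization at which near-linear complexity is lost. On a line, we replace $l!$ by $O(l2^l)$ and show that $2^l$ is necessary for monotone algorithms when the grid is fine and $\varepsilon\le1/n$.

Several ingredients come from other fields. Binary prefixes are used to turn order constraints into equalities in database theory [1], and contraction along a tree is standard for tensor networks [5, 20]. Counting permutation patterns is a related planar problem. It is near-linear for three points [13], is equivalent to counting 4-cycles for four [12], and has an algorithm with exponent $l/4+o(l)$ for $l$ points [8]. For high Kronecker powers of an arbitrary $l$-mode tensor, Brand et al. [9] obtain an exponent below $l/2+1$. Our lower bound uses the parse trees of Jerrum and Snir [16], and its closest predecessor is the treewidth bound of Komarath, Pandey and Rahul [17]. That bound relies on absent monomials, whereas every entry of the Sinkhorn kernel is positive. As in [23], we must therefore argue with the sizes of the coefficients, which we do through an exchange inequality for the $L^1$ cost.

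Section 2 describes the problem and the model of computation. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 evaluates the exponent. Approximate products and the constant in one dimension are treated in Section 6. Section 7 concludes.

## 2. Multi-marginal optimal transport and the Sinkhorn algorithm

Let $n=2^k\ge2$, $G=\{0,\dots,n-1\}^d$, $N=n^d$ and $h=1/n$. Let $l\ge3$ and $[l]=\{1,\dots,l\}$. For $x=(x_1,\dots,x_l)\in G^l$, the cost and the kernel are

$$c(x)=h\sum_{p<q}\|x_p-x_q\|_1,\qquad K(x)=e^{-c(x)/\varepsilon}=\lambda^{\sum_{p<q}\|x_p-x_q\|_1},\qquad \lambda=e^{-h/\varepsilon}.$$

The regularized optimal plan has the form $K(x)\prod_q\phi_q(x_q)$. The Sinkhorn algorithm updates $\phi_l$ by dividing the $l$-th marginal entrywise by

$$J(x_l)=\sum_{x_1,\dots,x_{l-1}\in G}K(x)\prod_{q<l}\phi_q(x_q).\tag{2.1}$$

The other updates are the same by symmetry. Up to normalization, any positive vectors $\phi_q$ are the optimal scalings for some marginals, so we consider (2.1) on all nonnegative inputs.

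A *monotone circuit* is a sequence of binary additions and multiplications that starts from the inputs $\phi_q(u)$ and from nonnegative constants. The circuit and its constants may depend arbitrarily on $l,d,n,\varepsilon$. For $\kappa\ge1$, it *$\kappa$-approximates* $J$ if its outputs satisfy

$$J\le\tilde J\le\kappa J\quad\text{entrywise, for all nonnegative inputs.}$$

Let $T_\kappa$ be the least number of operations in such a circuit. Thus $T_1$ is the exact complexity. The recursions for (2.1) in [11] are monotone circuits. Running a monotone circuit in the log domain does not change its number of operations.

Except in Subsection 6.3, implied constants depend only on $l$ and $d$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log n$.

We now define the exponent. A *tree* has leaves $1,\dots,l$, and all its other vertices, called *nodes*, have degree three. Deleting a node divides the leaves into a *tripartition* $P=\{A,B,C\}$ with nonempty parts. We say that $P$ *splits* a set $S\subseteq[l]$ if no part contains $S$.

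A *laminar weight* is a function $w\ge0$ on the nonempty subsets of $[l]$ such that any two sets in its support are nested or disjoint, and

$$\sum_{S\ni q}w(S)\le1\qquad\text{for every }q\in[l].$$

For a function $W$ on subsets, write $W(P)=\sum_{S\text{ split by }P}W(S)$. Define

$$\theta=\theta(l,d)=\max_{W=w_1+\dots+w_d}\ \min_{\text{trees}}\ \max_{\text{nodes }P}W(P),\tag{2.2}$$

where $w_1,\dots,w_d$ range over laminar weights. The maximum exists by compactness. Putting weight one on $[l]$ in every $w_i$ shows that $\theta\ge d$.

## 3. An algorithm for MMOT with the optimal exponent

### 3.1. Separating the summation

Consider first one coordinate, $y\in\{0,\dots,n-1\}^l$. Write each $y_q$ with $k$ binary digits, the most significant first. Let $\Pi_j$ be the partition of $[l]$ according to the first $j$ digits. The *order type* of $y$ is the list of signs of the differences $y_p-y_q$. Its *shape* is the order type together with $\Pi_0,\dots,\Pi_k$.

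A shape is determined by a sorting permutation and the lengths of the common prefixes of the $l-1$ consecutive pairs. Hence there are at most $l!(k+1)^{l-1}$ shapes.

Fix a shape and a block $S\in\Pi_{j-1}$. There are two cases.

- The block divides into two blocks of $\Pi_j$. Then digit $j$ is forced to be 0 on the lower block and 1 on the upper one.
- The block belongs to $\Pi_j$. Then its members share digit $j$, which we call a *free digit of $S$*.

Assignments of the free digits correspond bijectively to tuples of the given shape. The number of free digits of $S$, divided by $k$, is a laminar weight, because the partitions are nested and each $q$ lies in one block of each.

In dimension $d$, an order type or a shape is a list of one for each coordinate. For a shape $\sigma$, let $W_\sigma$ be the sum of its $d$ laminar weights. Collect all free digits of $S$ into one variable $z_S$, which takes $n^{W_\sigma(S)}$ values. Then $x_q$ is a function of $(z_S)_{S\ni q}$. On the tuples of shape $\sigma$, the kernel factorizes as

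$$K(x)=\prod_{q=1}^l\lambda^{\langle a_q,x_q\rangle},\qquad a_{q,i}=\sum_p\operatorname{sign}(x_{q,i}-x_{p,i}),\tag{3.1}$$

and the vectors $a_q$ depend only on the order type.

### 3.2. Fast tensor-vector product on one shape

**Lemma 3.1.** *For each shape $\sigma$, a monotone circuit with $O(n^\theta)$ operations maps arrays $f_1,\dots,f_{l-1}$ on $G$ to the array*

$$J_\sigma(u)=\sum_{x\text{ of shape }\sigma,\ x_l=u}\ \prod_{q<l}f_q(x_q).$$

*Proof.* By (2.2), some tree satisfies $W_\sigma(P)\le\theta$ at all its nodes. Root it at the leaf $l$. For every other vertex, with set of descendant leaves $A$, define

$$F_A=\sum_{(z_S)_{S\subseteq A}}\ \prod_{q\in A}f_q(x_q).$$

This table depends only on those $z_S$ for which $S$ meets both $A$ and its complement. At a leaf it takes $O(N)$ operations to compute. At a node whose children have leaf sets $A$ and $B$,

$$F_{A\cup B}=\sum F_AF_B,\tag{3.2}$$

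where the sum is over the variables $z_S$ such that $S\subseteq A\cup B$ meets both $A$ and $B$. Every variable in (3.2) belongs to a set split by the tripartition $P$ of the node. So this step costs at most $2n^{W_\sigma(P)}\le2n^\theta$ operations.

The values of $J_\sigma$ are entries of $F_{[l-1]}$, or zero if $u$ does not occur as $x_l$ in this shape. Finally, $N\le n^\theta$. ∎

### 3.3. Algorithm implementation

Combining (3.1) with Lemma 3.1 gives the following procedure.

> **Algorithm 1.** Input: $\phi_1,\dots,\phi_{l-1}$. Output: $J$.
> 1. Set $J=0$.
> 2. For every shape $\sigma$:
>    - set $f_q(u)=\lambda^{\langle a_q,u\rangle}\phi_q(u)$ for $q<l$;
>    - compute $J_\sigma$ by the recursion (3.2);
>    - add $\lambda^{\langle a_l,u\rangle}J_\sigma(u)$ to $J(u)$ for all $u\in G$.

Multiplying the cost per shape by the number of shapes proves the following bound.

**Theorem 3.2.** *For every $\varepsilon>0$, we have $T_1=O\big(n^\theta\log^{(l-1)d}n\big)$.*

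## 4. A matching lower bound

We first extract from a circuit a family of functions that factorize over tripartitions. We then show that each of them accounts for only a small part of a suitable shape.

### 4.1. Decomposition of a monotone circuit

Call a family $\mathcal P$ of tripartitions *unavoidable* if every tree has a node whose tripartition lies in $\mathcal P$.

**Lemma 4.1.** *Suppose a monotone circuit with $s$ operations $\kappa$-approximates $J$. Then there are a function $F$ on $G^l$ with $K\le F\le\kappa K$ and at most $s$ pairs $(P_g,R_g)$ with the following properties.*

1. *$P_g=\{A,B,C\}$ is a tripartition, and $R_g(x)$ is a product of nonnegative functions of $x_A$, $x_B$ and $x_C$.*
2. *$R_g\le F$.*
3. *$\sum_{g:P_g\in\mathcal P}R_g\ge F$ for every unavoidable family $\mathcal P$.*

*Proof.* Extend the circuit to compute $\langle\phi_l,\tilde J\rangle$. This polynomial has nonnegative coefficients and lies between $\langle\phi_l,J\rangle$ and $\kappa\langle\phi_l,J\rangle$ on nonnegative inputs. Replace $\phi_q$ by $t\phi_q$ and let $t\to0$ and $t\to\infty$. This shows that every monomial has degree exactly one in each $\phi_q$. The polynomial is therefore $\sum_xF(x)\prod_q\phi_q(x_q)$, and evaluation at unit vectors gives $K\le F\le\kappa K$.

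Eliminate the gates that compute zero, and then those that do not lead to the output. Each remaining gate has a *type* $A\subseteq[l]$: all its monomials have degree one in $\phi_q$ for $q\in A$, and degree zero otherwise. This follows by induction from the output, since nothing cancels. The children of a sum have the type of the sum. The children of a product have disjoint types whose union is the type of the product, as one sees by multiplying a fixed monomial of one child by every monomial of the other.

Call a product gate $g$ *proper* if the types $A,B$ of its children and the set $C=[l]\setminus(A\cup B)$ are all nonempty. Put $P_g=\{A,B,C\}$. None of the gates we added is proper, so there are at most $s$ proper gates.

A *parse tree* is obtained by unfolding the circuit from the output, keeping one child of each sum and both children of each product. Its weight is the product of its constants. The coefficient $F(x)$ is the total weight of the parse trees with monomial $\prod_q\phi_q(x_q)$. Let $R_g(x)$ be the total weight of those that contain $g$. Property 2 is immediate.

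A parse tree contains $g$ at most once, because the type of $g$ is nonempty. A parse tree containing $g$ consists of three independent choices: a parse tree of each child of $g$, and the part outside $g$. These carry the variables indexed by $A$, $B$ and $C$, which proves Property 1.

Finally, in any parse tree the products of two nonconstant factors form a rooted binary tree with leaves $1,\dots,l$. Suppressing its root gives a tree whose nodes are the proper gates of the parse tree, with tripartitions $P_g$. One of these belongs to $\mathcal P$, which proves Property 3. ∎

Put $\pi_g=R_g/F$. Then $0\le\pi_g\le1$, and for every unavoidable family $\mathcal P$ and every set $\mathcal X\subseteq G^l$,

$$|\mathcal X|\le\sum_{g:P_g\in\mathcal P}\ \sum_{x\in\mathcal X}\pi_g(x).\tag{4.1}$$

### 4.2. The exchange inequality

**Lemma 4.2.** *Assume $\lambda\le1/(e\kappa)$. Let $x,x'$ have the same order type, with $\pi_g(x)\le\pi_g(x')$. Suppose that $p,q$ lie in different parts of $P_g$. Suppose also that, in some coordinate $i$, the interval spanned by $x_{p,i},x_{q,i}$ is at distance at least $r\ge1$ from the interval spanned by $x'_{p,i},x'_{q,i}$. Then $\pi_g(x)\le e^{-r}$.*

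*Proof.* Let $A$ be the part containing $p$. Exchange the $A$-components to form $y=(x_A,x'_{A^c})$ and $y'=(x'_A,x_{A^c})$. Then $K(y)K(y')=\lambda^\Delta K(x)K(x')$, where

$$\Delta=\sum_{j=1}^d\sum_{a\in A,\,b\notin A}\Big(|x_{a,j}-x'_{b,j}|+|x'_{a,j}-x_{b,j}|-|x_{a,j}-x_{b,j}|-|x'_{a,j}-x'_{b,j}|\Big).$$

Every summand is nonnegative. Indeed, by symmetry and the common order type, we may assume $x_{a,j}\le x_{b,j}$ and $x'_{a,j}\le x'_{b,j}$. The first two terms then add up to at least $(x'_{b,j}-x_{a,j})+(x_{b,j}-x'_{a,j})$, which is the amount subtracted.

The summand with $(a,b,j)=(p,q,i)$ equals twice the distance between the two intervals. Hence $\Delta\ge2r$. By Lemma 4.1,

$$R_g(x)R_g(x')=R_g(y)R_g(y')\le\kappa^2K(y)K(y')\le\kappa^2\lambda^{2r}F(x)F(x').$$

Thus $\pi_g(x)^2\le\pi_g(x)\pi_g(x')\le\kappa^2\lambda^{2r}\le e^{-2r}$. ∎

### 4.3. Counting the operations

The relevant number of grid points per side is

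$$m_\kappa=\min\Big\{n,\ \frac1{\varepsilon(1+\ln\kappa)}\Big\}.$$

**Theorem 4.3.** *For all $n$, $\varepsilon>0$ and $\kappa\ge1$,*

$$T_\kappa=\Omega\big(N+m_\kappa^{\theta}\big).$$

*In particular, $T_1=\tilde\Theta(n^\theta)$ when $\varepsilon\le h$.*

*Proof.* Each output depends on all $(l-1)N$ inputs, so $T_\kappa\ge N$. For the second term we may assume $m_\kappa\ge2^l$.

Let $m$ be the largest power of two not exceeding $m_\kappa$. Set all inputs outside the subgrid of spacing $1/m$ to zero, and keep only the outputs on that subgrid. This gives a circuit for the grid of side $m$, whose parameter is $e^{-1/(m\varepsilon)}\le1/(e\kappa)$. It therefore suffices to prove $s=\Omega(n^\theta)$ when $n=2^k$, $k\ge l$ and $\lambda\le1/(e\kappa)$.

*Choice of the shape.* Let $W=w_1+\dots+w_d$ attain (2.2). Then $\mathcal P=\{P:W(P)\ge\theta\}$ is unavoidable.

Extend the support of $w_i$ to a maximal laminar family. This family has $2l-1$ members, includes $[l]$ and the singletons, and each nonsingleton member is the disjoint union of two children. Define a shape in coordinate $i$ as follows. Starting from $[l]$, each block $S$ keeps $\lfloor(k-l)w_i(S)\rfloor$ free digits and then uses one digit to divide into its children. Singletons keep all remaining digits. Along any chain, the prescribed digits number at most $(k-l)+(l-1)<k$, so this shape exists.

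Let $\mathcal X$ be the set of tuples with the resulting $d$-dimensional shape. If $P_g\in\mathcal P$, the number $b_g$ of free digits of sets split by $P_g$ satisfies

$$b_g\ge(k-l)\theta-d(2l-1).\tag{4.2}$$

*Contribution of one gate.* Let $x^*$ maximize $\pi_g$ on $\mathcal X$. Consider a pair $(S,i)$ such that $S$ is split by $P_g$ and has a free digit in coordinate $i$. There are at most $2ld$ such pairs. Let $j$ be the position of the last such digit. Let $I_{S,i}(x)$ be the integer formed by the first $j$ digits of $x_{q,i}$, which is the same for all $q\in S$.

Suppose $|I_{S,i}(x)-I_{S,i}(x^*)|=r\ge1$. The $i$-th coordinates of $x_S$ and of $x^*_S$ then lie in two dyadic intervals at distance $(r-1)2^{k-j}+1\ge r$. Since $S$ is split, Lemma 4.2 gives $\pi_g(x)\le e^{-r}$.

The integers $I_{S,i}(x)$ together determine all $b_g$ digits. Hence at most $|\mathcal X|2^{-b_g}$ tuples share a given list of these integers. Grouping the tuples by the largest deviation $r$, we obtain

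$$\sum_{x\in\mathcal X}\pi_g(x)\le|\mathcal X|\,2^{-b_g}\sum_{r\ge0}(2r+1)^{2ld}e^{-r}=O\big(|\mathcal X|\,n^{-\theta}\big),$$

where the last step uses (4.2). Substitution in (4.1) gives $s=\Omega(n^\theta)$. The final assertion follows from Theorem 3.2. ∎

**Remark 4.4 (circuits with subtraction).** Suppose a circuit with real constants of either sign computes $J$ exactly. Replacing the constants by their absolute values gives a monotone circuit with output $J^{\rm abs}\ge J$. The standard a priori bound on the rounding error is proportional to $J^{\rm abs}$. Say that the circuit has *cancellation at most $b$ bits* if $J^{\rm abs}\le2^bJ$ on all nonnegative inputs. Its size is then at least $T_{2^b}$. For $\varepsilon\le h$, this is $\Omega\big((n/(1+b))^\theta\big)$. So a circuit of size $n^{\theta-\eta}$ must have $1+b=\Omega(n^{\eta/\theta})$.

## 5. The value of the exponent

Define

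$$\rho_l=1+\frac{\lfloor(l-1)^2/4\rfloor}{l-1}=\begin{cases}\dfrac{l+3}4,&l\text{ odd},\\[2mm]\dfrac{l+3}4-\dfrac1{4(l-1)},&l\text{ even}.\end{cases}$$

**Theorem 5.1.** *The exponent $\theta(l,d)$ is nondecreasing in $l$ and has the following properties.*

1. *$\theta(l,1)=1$, $\theta(3,d)=d$ and $\theta(4,d)=\lfloor5d/3\rfloor$. Consequently, $\theta(l,d)=d$ if and only if $d=1$ or $l=3$.*
2. *$\theta(l,d)\le d\rho_l$, with equality if $l$ is even and $l-1$ divides $d$.*
3. *$\theta(l,d)\ge\lfloor d/2\rfloor(l-4)/32$. If $l$ is even and $d\ge3$, then also $\theta(l,d)\ge(d-2\sqrt{d-1})\,l/4$.*

A laminar weight on $[l]$ is also one on $[l+1]$. Deleting leaf $l+1$ from a tree and suppressing its neighbour does not change which subsets of $[l]$ the other nodes split. This proves monotonicity. We prove the three items in turn.

### 5.1. One dimension, three marginals and four marginals

Extend the support of a single laminar weight to a rooted binary tree, and suppress the root. A set in the support that is split by a node contains all leaves below that node. These sets have total weight at most one. Hence $\theta(l,1)=1$.

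For $l=3$, any two sets of size at least two intersect. The split sets in a laminar family therefore form a chain, whose weight is at most one. Hence $\theta(3,d)=d$.

For $l=4$ there are three trees. Each $w_i$ contributes at most one to the nodes of some tree, by the first paragraph. It contributes at most two to any node, because $\sum_S|S|w_i(S)\le4$ and singletons are never split. One tree is favourable for at least $\lceil d/3\rceil$ of the weights, so

$$\theta(4,d)\le2d-\lceil d/3\rceil=\lfloor5d/3\rfloor.$$

A perfect matching, with weight one on each pair, is a laminar weight. Choose $d$ perfect matchings of $[4]$, using each at most $\lceil d/3\rceil$ times. Every node has the form $\{\{a\},\{b\},\{c,e\}\}$ and splits all pairs except $\{c,e\}$. This gives the reverse inequality.

Since $\lfloor5d/3\rfloor>d$ for $d\ge2$, monotonicity completes item 1.

### 5.2. The worst dimension

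Given $W=w_1+\dots+w_d$, build a weighted graph on $[l]$. A set $S$ of size two contributes an edge of weight $W(S)/d$. A larger set contributes a cycle through its elements, with edge weights $W(S)/(2d)$. All weighted degrees are at most one. A split cycle has at least two edges between different parts, so $W(P)/d$ is at most the weight of the edges between different parts of $P$.

We remove vertices greedily, starting from $U_l=[l]$. Let $c_j$ be the weight of the edges leaving $U_j$, where $|U_j|=j$. Choose $v_j\in U_j$ whose edges to the complement have the largest weight $o_j$. Then $o_j\ge c_j/j$. Put $U_{j-1}=U_j\setminus\{v_j\}$. The edges from $v_j$ to $U_{j-1}$ weigh at most $1-o_j$, so

$$c_{j-1}\le c_j+1-2o_j\le1+(1-2/j)c_j\qquad(j\ge2).$$

Since $c_l=0$, downward induction gives $c_j\le j(l-j)/(l-1)$.

The tripartitions $P_j=\{U_{j-1},\{v_j\},[l]\setminus U_j\}$, for $2\le j\le l-1$, are the nodes of a tree. They satisfy

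$$\frac{W(P_j)}d\le c_j+1-o_j\le1+\Big(1-\frac1j\Big)c_j\le1+\frac{(j-1)(l-j)}{l-1}\le\rho_l.$$

This proves the upper bound in item 2.

For equality, let $l$ be even and let $l-1$ divide $d$. The complete graph on $[l]$ decomposes into $l-1$ perfect matchings. Using each of them $d/(l-1)$ times gives weight $d/(l-1)$ to every pair.

Every tree has a *central node*, whose parts have sizes $a,b,c\le l/2$. It splits $ab+bc+ca=(l^2-a^2-b^2-c^2)/2$ pairs. By convexity this number is smallest at $(l/2,\,l/2-1,\,1)$, where it equals $(l-1)\rho_l$. This completes item 2. The same count appears in the treewidth of the line graph of the complete graph [15].

### 5.3. Fixed dimension

We use the theorem of Marcus, Spielman and Srivastava [19]: *for all $r\ge3$ and $t\ge1$, some bipartite multigraph on $t+t$ vertices is a union of $r$ perfect matchings and has second largest adjacency eigenvalue at most $2\sqrt{r-1}$.*

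Suppose a multigraph on $[l]$ has second smallest Laplacian eigenvalue at least $\gamma$. By the Rayleigh quotient, at least $\gamma|A|(l-|A|)/l$ edges leave any set $A$. At a central node, $a^2+b^2+c^2\le l^2/2$. The number of edges between different parts is therefore at least

$$\gamma(ab+bc+ca)/l\ge\gamma l/4.\tag{5.1}$$

For even $l$ and $d\ge3$, take $r=d$ and $t=l/2$, and use the $d$ matchings as laminar weights. Then (5.1), with $\gamma=d-2\sqrt{d-1}$, gives the second bound in item 3.

For $d=2$ and $l=5t$, take $r=5$ and identify $[l]$ with the *edges* of the bipartite multigraph $H$. Let $w_1$ give weight one to the set of five edges at each left vertex. Let $w_2$ do the same on the right.

Place a complete graph on each of these five-element sets. If $B$ is the vertex-edge incidence matrix of $H$, the resulting multigraph on $[l]$ has Laplacian $10I-B^TB$. The matrix $BB^T$ is $5I$ plus the adjacency matrix of $H$, so its second largest eigenvalue is at most $9$. Hence (5.1) holds with $\gamma=1$.

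A split five-element set accounts for at most eight edges between different parts. Thus $\theta(5t,2)\ge5t/32$. Monotonicity in $l$ gives $\theta(l,2)\ge(l-4)/32$. Repeating the two weights $\lfloor d/2\rfloor$ times, with a zero weight added if $d$ is odd, finishes item 3. ∎

## 6. Further generalizations

Write $D=d\binom l2$ for the number of absolute values in the cost.

### 6.1. Every regularization

**Theorem 6.1.** *For all $\varepsilon>0$ and $\kappa\ge2$, we have $T_\kappa=\tilde\Theta(N+m_\kappa^\theta)$.*

*Proof.* The lower bound is Theorem 4.3. For the upper bound, let $m$ be the least power of two with $m\ge\max\{2,\,2D/(\varepsilon\ln\kappa)\}$. Then $\min(m,n)=O(1+m_\kappa)$. If $m\ge n$, use Algorithm 1.

Otherwise divide the unit cube into cells of side $1/m$. Moving each point to the lower corner of its cell changes $c$ by at most $D/m$. It therefore changes $K$ by a factor between $\kappa^{-1/2}$ and $\kappa^{1/2}$. Sum each $\phi_q$ over the cells, run Algorithm 1 on the coarse grid, multiply by $\kappa^{1/2}$, and copy each output to the points of its cell. The cost is $O(N+m^\theta\log^{(l-1)d}m)$. ∎

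For $\varepsilon=h^\alpha$ with fixed $0\le\alpha\le1$, this gives $T_2=\tilde\Theta(n^{\max(d,\alpha\theta)})$. Near-linear complexity therefore holds precisely when $\alpha\le d/\theta$. Table 1 lists some cases.

| Case | Exact cost for $\varepsilon\le h$ | Largest $\alpha\le1$ with $T_2=\tilde O(N)$ |
|---|---|---|
| $d=1$ or $l=3$ | $N$ | $1$ |
| $l=4$, $d=2$ | $N^{3/2}$ | $2/3$ |
| $l=4$, $d=3$ | $N^{5/3}$ | $3/5$ |
| $l$ even, $(l-1)\mid d$ | $N^{\rho_l}$ | $1/\rho_l$ |
| $d\ge2$, large $l$ | $N^{\Theta(l)}$ | $\Theta(1/l)$ |

*Table 1. Optimal monotone complexity of (2.1), up to logarithmic factors.*

### 6.2. High accuracy

Coarsening alone reaches relative error $\delta$ at cost about $N+(\varepsilon\delta)^{-\theta}$. A truncation of sparse-grid type [10] reduces the exponent of $1/\delta$ to one, whatever $l$ and $d$ are.

**Theorem 6.2.** *There is $C=C(l,d)$ such that, for $0<\varepsilon,\delta\le1$,*

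$$T_{1+\delta}=O\Big(N+\varepsilon^{-\theta}\delta^{-1}\log^C\frac2{\varepsilon\delta}\Big).$$

*Proof.* Let $m$ be the least power of two with $m\ge\max(2,1/\varepsilon)$. If $m\ge n$, use Algorithm 1. Otherwise write $hx_q=(X_q+\xi_q)/m$, with $X_q\in\{0,\dots,m-1\}^d$ and $\xi_q\in[0,1)^d$. Put $\beta=1/(m\varepsilon)\le1$ and $g(t)=e^{2\beta t}$.

*Factorization.* Fix a shape of the coarse tuple $X$. If $X_{p,i}\ne X_{q,i}$, the sign of $x_{p,i}-x_{q,i}$ is fixed, so the corresponding factor of $K$ separates. If $X_{p,i}=X_{q,i}$, that factor is

$$e^{-\beta\xi_{p,i}}\,e^{-\beta\xi_{q,i}}\,g\big(\min(\xi_{p,i},\xi_{q,i})\big).$$

Let $\Gamma$ be the set of triples $(p,q,i)$ of the second kind with $p<q$, so that $|\Gamma|\le D$. On this shape,

$$K(x)=\prod_qv_q(x_q)\prod_{(p,q,i)\in\Gamma}g\big(\min(\xi_{p,i},\xi_{q,i})\big).\tag{6.1}$$

The positive functions $v_q$ depend only on the order type of $X$. There are $O(1)$ of them in total.

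*Truncation.* Put $\lfloor t\rfloor_j=2^{-j}\lfloor2^jt\rfloor$. Define $g_0=1$ and $g_j(t)=g(\lfloor t\rfloor_j)-g(\lfloor t\rfloor_{j-1})$. On $[0,1)$ we have

$$g=\sum_{j\ge0}g_j,\qquad0\le g_j\le15\cdot2^{-j}.$$

The function $g_j$ is constant on each dyadic interval $[a,b)$ of length $2^{-j}$, and

$$\mathbf 1_{[a,b)}(\min(\xi,\eta))=\mathbf 1_{[a,b)}(\xi)\mathbf 1_{[a,1)}(\eta)+\mathbf 1_{[b,1)}(\xi)\mathbf 1_{[a,b)}(\eta).$$

So $g_j(\min(\xi,\eta))$ is a nonnegative combination of at most $2^{j+1}$ products of interval indicators.

Expand the last product in (6.1), and retain the multi-indices $(j_\gamma)_{\gamma\in\Gamma}$ with sum at most $L$. The omitted part is at most

$$15^D\sum_{s>L}(s+1)^D2^{-s}\le C_0(L+1)^D2^{-L},$$

while the full product is at least one. Take the least $L$ for which this bound is at most $\delta/2$. Then $L=O(\log(2/\delta))$ and $2^L=O(\delta^{-1}\log^D(2/\delta))$. The truncated kernel, multiplied by $1+\delta$, lies between $K$ and $(1+\delta)K$.

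On each coarse shape, the truncated kernel is a nonnegative combination of at most $2^D(L+1)^D2^L$ terms

$$\prod_qv_q(x_q)\mathbf 1_{B_q}(\xi_q),$$

where each $B_q$ is a box with corners in $2^{-L}\mathbb Z^d$.

*Evaluation.* A dyadic box is a product of dyadic intervals of the fine grid. There are fewer than $2^dN$ of them. For each possible $v_q$ with $q<l$, compute the sums of $v_q\phi_q$ over all dyadic boxes. This takes $O(N)$ additions, since every box with more than one point is the union of two smaller ones.

Within a cell, $B_q$ is a disjoint union of $O((L+1)^d)$ dyadic boxes. For each term we can therefore form the coarse arrays

$$f_q(X)=\sum_{u\text{ in cell }X,\ \xi(u)\in B_q}v_q(u)\phi_q(u)$$

in $O(m^d(L+1)^d)$ operations, and apply Lemma 3.1 in $O(m^\theta)$ operations. Multiply the result at cell $X$ by the coefficient of the term. Add it to accumulators attached to the dyadic boxes that make up $B_l$ in that cell, keeping separate accumulators for each possible $v_l$.

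At the end, pass the accumulated values from larger to smaller dyadic intervals, one coordinate at a time, and multiply by $v_l$. This takes $O(N)$ operations. Summing over the terms and the $O(\log^{(l-1)d}m)$ coarse shapes proves the bound. ∎

In particular, for fixed $l,d,\varepsilon$, the cost is $O(N)$ down to relative error $\delta=N^{-1}\log^CN$.

### 6.3. The constant in one dimension

Let $d=1$, so that $N=n$. We now make the dependence on $l$ explicit.

**Theorem 6.3.** *For every $\varepsilon>0$, we have $T_1\le(l+2)2^lN$. If $l\ge4$, $N\ge2^{l+1}$ and $\varepsilon\le h/(1+\ln\kappa)$, then*

$$T_\kappa\ge\frac{2^l-2l-2}{36}\,N.$$

*Proof of the upper bound.* Put $\mu(S)=\lambda^{|S|(l-|S|)}$. A pair $p,q$ is separated by exactly $|x_p-x_q|$ integer thresholds, so

$$K(x)=\prod_{t=0}^{n-2}\mu(\{q:x_q\le t\})=\prod_{t=0}^{n-2}\mu(\{q:x_q>t\}).$$

For $S\subseteq[l-1]$, start from $V^-_{-1}(S)=V^+_n(S)=\mathbf 1_{S=\emptyset}$ and compute

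$$V_t^{\pm}(S)=\sum_{U\subseteq S}\mu(U)\,V^{\pm}_{t\pm1}(U)\prod_{q\in S\setminus U}\phi_q(t).\tag{6.2}$$

By induction, $V_t^-(S)$ sums over placements of $S$ in $\{0,\dots,t\}$ and includes the factors of the thresholds below $t$. Likewise, $V_t^+(S)$ sums over placements in $\{t,\dots,n-1\}$ and includes the factors of the thresholds from $t$ on. With $\bar S=[l-1]\setminus S$, it follows that

$$J(t)=\sum_{S\subseteq[l-1]}V_t^-(S)\,\mu(\bar S)\,V^+_{t+1}(\bar S).$$

We evaluate (6.2) by Yates' method [22]. First multiply the previous table by $\mu$. Then, for each $q<l$ in turn, add $\phi_q(t)V(S\setminus\{q\})$ to $V(S)$ for every $S\ni q$. This costs $l2^{l-1}$ operations for each $t$ and each direction. Forming $J(t)$ costs at most $3\cdot2^{l-1}$ more. ∎

*Proof of the lower bound.* Put $\nu=n/2$ and $M=2^l-2l-2$. There are $M$ sets $S\subset[l]$ with $2\le|S|\le l-2$. For each, let $\mathcal X_S$ consist of the $\nu^2$ tuples that equal $t$ on $S$ and $t'$ on $S^c$, where $0\le t<\nu\le t'<n$. These tuples share an order type.

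Let $\mathcal P_S$ consist of the tripartitions that either

- (a) split both $S$ and $S^c$, or
- (b) have $S^c$ as a part, and hence split $S$.

This family is unavoidable. To see this, note that the nodes splitting a set are exactly the nodes of the smallest subtree spanning it. If no node is of type (a), the subtrees spanning $S$ and $S^c$ are disjoint. The vertex of the first subtree nearest to the second is then a node, since $|S|\ge2$, and it is of type (b).

Our hypothesis gives $\lambda\le1/(e\kappa)$. Apply Lemma 4.2 with $x'$ a maximizer of $\pi_g$ on $\mathcal X_S$. For type (a), $\pi_g$ decays in both $t$ and $t'$. For type (b), it decays in $t$. Hence

$$\sum_{x\in\mathcal X_S}\pi_g(x)\le\begin{cases}1+\sum_{r\ge1}8re^{-r}<9,&\text{type (a)},\\[1mm]\nu\big(1+2\sum_{r\ge1}e^{-r}\big)<3\nu,&\text{type (b)}.\end{cases}$$

A gate is of type (b) for at most three sets $S$. Summing (4.1) over all $S$ gives $M\nu^2\le9Ms+9\nu s$. Since $M\le\nu$, we conclude that $s\ge M\nu/18=MN/36$. ∎

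## 7. Conclusion

For fixed $l$ and $d$, we have determined the monotone complexity of the $L^1$ Sinkhorn product up to logarithmic factors. This covers exact products when $\varepsilon\le h$ and factor-two approximations at every $\varepsilon$. For exact products with $\varepsilon\le h$, the two cases worked out in [11] are the only ones in which linear complexity is possible. In the remaining cases Algorithm 1 has the optimal exponent, and a fixed regularization restores linear complexity down to a relative error of nearly $1/N$.

Our bounds concern one product, and say nothing about the number of Sinkhorn iterations. They do not cover circuits with unbounded cancellation or with divisions inside the product. They also leave a gap for exact products when $\varepsilon\gg h$.
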